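# Efficient Robust Estimation of Heterogeneous Treatment Effects with an Unknown Propensity Score and an Unknown Error Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcomes in observational health data are often skewed, heavy-tailed or wrongly recorded, which complicates the estimation of heterogeneous treatment effects. Li, Wang and Tu proved pointwise asymptotic normality of robust spline estimators with one covariate, a known propensity score and a fixed convex loss. In the same model, we construct a spline estimator with the same rate and leading bias whose asymptotic variance equals the information bound. This variance is never larger than theirs, and it can be smaller than that of every convex loss by an arbitrarily large factor. The errors need no moments or symmetry, and their distribution may change with the covariates. The number $d$ of covariates is arbitrary but fixed, and the propensity score may be unknown. If the propensity score, the baseline outcome distribution and the effect have smoothness $\alpha$, $\beta$ and $\gamma$, it suffices that $\alpha+\beta>d\gamma/(2\gamma+d)$. We prove that neither the variance nor this threshold can be lowered. A Gaussian approximation of the whole estimated function yields simultaneous confidence bands. The guarantees persist when a polynomially growing number of outcomes are replaced by arbitrary values.

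## 1 Introduction

Choosing a therapy for an individual patient requires knowing how its effect $\tau_0(x)$ depends on the patient's characteristics $x$. Electronic health records offer samples large enough to study this function. In such records, however, the probability of receiving a treatment is unknown, and the outcomes are seldom close to normal.

Li, Wang and Tu [1] addressed the second difficulty in a model where the error is independent of the treatment given the covariates. They placed the R-learner [2], the modified covariates method [3] and the inverse weighting methods in one family, and allowed a general convex loss, with emphasis on the absolute loss. Their main theorems state that a spline estimator with $K_n$ knots is asymptotically normal at the rate $\sqrt{n/K_n}$. The theorems concern one covariate and one point at a time, and they treat the propensity score as known. The limiting variance depends on how well the chosen loss suits the errors.

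Three other lines of research are relevant. On robust inference, Qiu and colleagues [4] proved asymptotic normality of a Huber forest with estimated, sparse linear nuisance functions. They assume symmetric errors with a moment of order greater than $4/3$.

On optimal rates, Gao and Han [5], Kennedy and colleagues [6], Hou and Li [7], and Liu and Neykov [8] studied differences of conditional means. In particular, Hou and Li showed that, with finite variances and no smoothness of the covariate density, the rate $n^{-\gamma/(2\gamma+d)}$ is attainable exactly when $\alpha+\beta\ge d\gamma/(2\gamma+d)$. This threshold was identified in [6]. These results bound the risk up to constants or logarithmic factors.

On efficiency, adaptation to an unknown error distribution goes back to Beran [9] and Stone [10]. Athey and colleagues [11] developed it for parametric treatment effects in randomized experiments. Kim [12] treated observational studies with a parametric mean and errors independent of the covariates within each arm. Young, Shah and Samworth [13] used estimated conditional scores for a single nonparametric regression function.

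In this paper, we show that the effect function in the model of [1] can be estimated with the smallest possible asymptotic variance throughout the range $\alpha+\beta>d\gamma/(2\gamma+d)$. We require no moment conditions and no smoothness of the covariate density. When the propensity score is known, as in [1], we require no nuisance smoothness at all. We also allow the effect to depend on only some of the confounders. To our knowledge, attainment of the information bound for a nonparametric effect in this model is new even with a known propensity score.

## 2 Proposed Methods

### 2.1 Models and Assumptions

We observe independent copies $(Y_i,T_i,X_i)$, $i=1,\dots,n$, where $T\in\{\pm1\}$ is the treatment and $Y=Y^{(T)}$ is the corresponding potential outcome. Write $X=(V,Z)\in[0,1]^s\times[0,1]^{d-s}$ with $1\le s\le d$. The model is

$$
Y=b_0(X)+\frac T2\,\tau_0(V)+\varepsilon. \tag{1}
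$$

The choice $s=d$ lets the effect depend on all covariates. In that case $Z$ and all integrals over $z$ are omitted. The theorems of [1] have $s=d=1$. We keep the three assumptions of that paper, except that we do not require the error to have a mean.

*Assumption 1 (Ignorability).* $(Y^{(1)},Y^{(-1)})$ and $T$ are independent given $X$.

*Assumption 2 (Positivity).* $p(x)=P(T=1\mid X=x)$ lies in $(0,1)$.

*Assumption 3 (Conditionally independent error).* $\varepsilon$ and $T$ are independent given $X$.

Thus $\tau_0$ is the shift between the conditional distributions of the two potential outcomes. It is the conditional average treatment effect whenever the means exist.

Let $U=b_0(X)+\varepsilon$, let $F_x$ be the distribution of $U$ given $X=x$, and put $\mu_\psi(x)=\int\psi\,dF_x$. The Fisher information of $F_x$ for location is

$$
I(x)=\sup_{\psi\in C_c^1(\mathbb R)}\int(2\psi'-\psi^2)\,dF_x. \tag{2}
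$$

It equals $\int (f_x')^2/f_x$ if $F_x$ has an absolutely continuous density $f_x$, and it is infinite otherwise [18, Theorem 4.2]. With $f_X$ the density of $X$, define

$$
\mathcal I(v)=\int p(v,z)\{1-p(v,z)\}\,I(v,z)\,f_X(v,z)\,dz. \tag{3}
$$

### 2.2 A Family of Score Equations

We first recall the methods on which the estimator is built.

1. *Weighted M-estimation.* The estimators of [1] minimize $\sum_iw(X_i,T_i)\rho\{Y_i-g(X_i)-c(X_i,T_i)\tau(X_i)\}$, where $E(wc\mid X)=0$ and $c(x,1)-c(x,-1)=1$. These constraints make the score at $\tau_0$ a function of $X$ times
$$
\{T-2p(X)+1\}\,\rho'\{U-\bar g(X)\},\qquad \bar g(x)=g(x)+\{c(x,1)-\tfrac12\}\tau_0(x).
$$

2. *G-estimation.* Under Assumption 3, the treatment is conditionally uncorrelated with every bounded function of $U$:
$$
\operatorname{Cov}\big[T,\ \psi\{Y-T\tau_0(V)/2\}\mid X\big]=0. \tag{4}
$$
These are Robins's estimating equations for a structural distribution model; see [14]. Newey [15] obtained adaptive estimators in linear regression by combining a growing number of equations of this kind.

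3. *Double residuals.* When two variables are residualized on the same basis in the same sample, the bias of their cross-product is a product of approximation errors. Donald and Newey [16] used this fact in partially linear models.

4. *Binning.* Brown, Cai and Zhou [17] reduced robust regression to a Gaussian problem by computing robust estimates in small bins and then smoothing them.

We combine the equations (4) separately in each of many small blocks, removing confounding by double residuals on a much finer partition. This avoids any need to estimate the conditional density or its score at a prescribed rate.

### 2.3 Estimation with a Learned Score

Let $B(v)$ be the tensor-product B-spline basis of degree $q$ on $[0,1]^s$, with $K=K_n$ equal knot intervals on each axis. We call the resulting $K^s$ cubes *cells*. The orthogonal projection onto the spline space is

$$
\Pi g(v)=\int\Gamma_n(v,v')g(v')\,dv',\qquad 
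\Gamma_n(v,v')=B(v)^T\Big(\int BB^T\Big)^{-1}B(v').
$$

Here $\Gamma_n(v,v)$ is known and is of order $K^s$. Set

$$
r_n=\sqrt{K^s/n},\quad J=\lceil\log n\rceil,\quad M=\lceil e^{\sqrt{\log n}}\rceil,\quad h=\frac1{KM},\quad N=nh^s.
$$

*Blocks.* Divide the cells into cubes $A_j$ of side $h$, called blocks. Write $i\in A_j$ when $V_i\in A_j$, and put $\ell_j=\Pi 1_{A_j}$.

*Strata.* Starting from each box $A_j\times[0,1]^{d-s}$, repeatedly halve every box along a longest side, until the volumes are below $2M^{4d}/n$. The final boxes are the strata. Let $\mathbf P$ be the $n\times n$ least squares projection that fits a separate polynomial in $X$, of total degree less than $d/2$, in each stratum. For any array $a=(a_i)$, write $\tilde a=a-\mathbf Pa$, coordinatewise for vectors.

*Treatment residuals.* Let $p^\circ=p$ if the propensity score is known, and $p^\circ=1/2$ otherwise. Put $R_i=T_i-2p^\circ(X_i)+1$.

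*Dictionary.* Partition $[0,1]^{d-s}$ into cubes of side $2^{-\lfloor\log_2J\rfloor}$. The vector $\boldsymbol\psi(u,z)$ lists every product of the indicator of one such cube with either $\tanh u$ or one of the first $J$ orthonormal Hermite functions of $u$. Primes denote derivatives in $u$.

For a candidate function $\tau$, define

$$
\boldsymbol\psi_i(\tau)=\boldsymbol\psi\{Y_i-T_i\tau(V_i)/2,\ Z_i\},\qquad
\mathbf S_j(\tau)=\frac1N\sum_{i\in A_j}\tilde R_i\,\boldsymbol\psi_i(\tau).
$$

At a starting value $\tau^{(0)}$, estimate the slope and the variance of these scores by

$$
\hat{\mathbf D}_j=\frac1{2N}\sum_{i\in A_j}\tilde R_iT_i\boldsymbol\psi_i'(\tau^{(0)}),\qquad
\hat{\mathbf G}_j=\frac1N\sum_{i\in A_j}\tilde R_i^2\,\tilde{\boldsymbol\psi}_i(\tau^{(0)})\tilde{\boldsymbol\psi}_i(\tau^{(0)})^T.
$$

The scores are combined with the weights

$$
\hat{\boldsymbol\lambda}_j=\frac{(\hat{\mathbf G}_j+J^{-d}\mathrm{Id})^{-1}\hat{\mathbf D}_j}{\hat{\mathbf D}_j^T(\hat{\mathbf G}_j+J^{-d}\mathrm{Id})^{-1}\hat{\mathbf D}_j}. \tag{5}
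$$

### 2.4 A Computational Algorithm

**Algorithm 1.** Any quantity that is undefined is set to zero.

1. **Starting value.** Put $\check R_i=R_i$ if $p$ is known. Otherwise let $\check R_i$ be $T_i$ minus the average of $T$ in its stratum. In each block, find the root $\theta_j$ of the decreasing function $\theta\mapsto\sum_{i\in A_j}\check R_i\tanh(Y_i-T_i\theta/2)$. Set $\tau^{(0)}=\sum_j\theta_j\ell_j$.

2. **Score estimation.** Compute the weights (5) and $\hat\sigma_j^2=\hat{\boldsymbol\lambda}_j^T\hat{\mathbf G}_j\hat{\boldsymbol\lambda}_j$.

3. **Iteration.** For $t=0,\dots,J$, set
$$
\tau^{(t+1)}=\tau^{(t)}+\sum_j\hat{\boldsymbol\lambda}_j^T\mathbf S_j(\tau^{(t)})\,\ell_j.
$$

4. **Output.** Return $\hat\tau=\tau^{(J+1)}$ and $\widehat{\mathrm{se}}(v)^2=N^{-1}\sum_j\ell_j(v)^2\hat\sigma_j^2$.

The algorithm uses no sample splitting and no knowledge of the nuisance smoothness.

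## 3 Asymptotic Properties of $\hat\tau$

For $a>0$, let $\|\cdot\|_a$ be the Hölder norm. It bounds the derivatives of order less than $a$, and the $(a-\lceil a\rceil+1)$-Hölder constants of those of order $\lceil a\rceil-1$. Let $\|\cdot\|_0$ be the supremum norm, so that smoothness zero means only bounded and measurable. A *test function* is a function $\psi$ whose derivative belongs to the Schwartz class. We put

$$
|\psi|_k=\|\psi\|_\infty+\max_{1\le l\le k}\sup_u(1+|u|)^k|\psi^{(l)}(u)|.
$$

The following conditions involve constants $L,H,k$ and $\alpha,\beta\ge0$.

- **C1.** $1/L\le f_X\le L$ and $1/L\le p\le1-1/L$.
- **C2.** $F_x([-L,L])\ge1/L$ for all $x$.
- **C3.** $\|\tau_0\|_\gamma\le L$, where $0<\gamma\le q+1$.
- **C4.** $\liminf K_nn^{-1/(2\gamma+s)}>0$, and $K_n^s=O(n^{1-c})$ for some $c>0$.
- **C5.** $\|p-p^\circ\|_\alpha\le H$, and $\|\mu_\psi\|_\beta\le H|\psi|_k$ for every test function $\psi$.
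- **C6.** $\displaystyle\alpha+\beta>\max\Big\{\frac{d\gamma}{2\gamma+s},\ \frac{d-s}2\Big\}$.
- **C7.** Before the analysis, at most $r_n^{-1}M^{-3d}$ outcomes are replaced by arbitrary real numbers. The replacements may depend on the whole sample.

*Remark 1.* If $p$ is known, C5 and C6 hold automatically with $\alpha=d/2$ and $\beta=0$. If $d\le2\gamma+s$, and in particular if $s=d$, the maximum in C6 is its first term. For one covariate, $\alpha+\beta\ge1/2$ suffices for every $\gamma$, and either exponent may be zero. By comparison, multiplying the usual estimation rates of the two nuisance functions leads to the condition $\alpha/(2\alpha+d)+\beta/(2\beta+d)>\gamma/(2\gamma+d)$ when $s=d$, which is stronger than C6.

*Remark 2.* Conditions C2 and C5 require neither a density nor a moment. Suppose $U=b_0(X)+a(X)e$, where $e$ is independent of $X$ and has any distribution. Let $b_0$ and $a$ have finite $\beta$-Hölder norms, with $a$ bounded away from zero. The derivatives of $(b,a)\mapsto E\psi(b+ae)$ up to order $k$ are bounded by $C|\psi|_k$. Hence C2 holds for large $L$, and the second part of C5 holds with $k=\max(1,\lceil\beta\rceil)$. The same is true of finite mixtures of such laws with $\beta$-Hölder weights, so the proportion of outliers may depend on the covariates.

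The first theorem approximates the whole estimated function by a Gaussian process.

**Theorem 1.** *Suppose Assumptions 1–3 and C1–C7 hold. On an enlarged probability space, there are independent standard normal variables $W_j$, independent of $X_1,\dots,X_n$, and functions $\sigma_j\in[0,C_0]$ of $X_1,\dots,X_n$, such that for some $c>0$, with probability tending to one,*

$$
\sup_{v\in[0,1]^s}\Big|\hat\tau(v)-\Pi\tau_0(v)-N^{-1/2}\sum_j\ell_j(v)\sigma_jW_j\Big|\le r_nM^{-c},\qquad
\max_j|\hat\sigma_j^2-\sigma_j^2|\le M^{-c}.
$$

*The convergence is uniform over all distributions and replacements satisfying the conditions with given constants. The constant $C_0$ depends only on $L$ and $d$. The bias satisfies $\|\Pi\tau_0-\tau_0\|_\infty\le CK^{-\gamma}$, with $C$ independent of $H$.*

To identify the variance, we say that a function $g$ on $[0,1]^d$ has the *Lebesgue property at $v$* if $\int|g(v,z)|dz<\infty$ and

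$$
t^{-s}\int_{|v'-v|\le t}\int|g(v',z)-g(v,z)|\,dz\,dv'\to0\qquad\text{as }t\downarrow0. \tag{6}
$$

Call $v$ a *Lebesgue point of the model* if (6) holds for $f_X$, for $p$, and for $\mu_\psi$ whenever $\psi$ is continuous and vanishes at infinity. Such $\psi$ form a separable space. Hence almost every $v$ qualifies, by the Lebesgue differentiation theorem for $L_1$-valued functions. Likewise, $I$ has the Lebesgue property almost everywhere if $EI(X)<\infty$. Both requirements hold at every $v$ if $f_X$, $p$ and $I$ are finite and continuous and $x\mapsto F_x$ is weakly continuous.

**Theorem 2.** *Under the conditions of Theorem 1, let $v$ be a Lebesgue point of the model. Then*

$$
\sqrt{\frac n{\Gamma_n(v,v)}}\,\{\hat\tau(v)-\Pi\tau_0(v)\}=\Psi_n^{1/2}W+o_P(1),\qquad \Psi_n\le\frac1{\mathcal I(v)}+o_P(1),
$$

*where $W$ is standard normal and independent of $\Psi_n$. If $I$ has the Lebesgue property at $v$, then*

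$$
\sqrt{\frac n{\Gamma_n(v,v)}}\,\{\hat\tau(v)-\Pi\tau_0(v)\}\ \xrightarrow{D}\ N\Big(0,\frac1{\mathcal I(v)}\Big),
\qquad \frac{n\,\widehat{\mathrm{se}}(v)^2}{\Gamma_n(v,v)}\xrightarrow{P}\frac1{\mathcal I(v)}. \tag{7}
$$

*If $\mathcal I(v)=\infty$, then $\hat\tau(v)-\Pi\tau_0(v)=o_P(r_n)$.*

*Remark 3.* Take $s=d=1$, $\gamma=q+1$ and $\tau_0\in C^{q+1}$, as in [1]. At an interior point, the centering in (7) agrees with the centering $\tau_0(x)+b^a(x)$ of [1] up to $o(r_n)$; see Property 1 in Appendix A.1. The variance in [1] is asymptotically at least $I(x)/I_\rho(x)$ times ours, where

$$
I_\rho(x)=\frac{[E\{\rho''(U-\bar g(x))\mid X=x\}]^2}{E\{\rho'(U-\bar g(x))^2\mid X=x\}}\le I(x).
$$

Under the absolute loss, this ratio is at least $\pi/2$ for normal errors, and it equals one only for a Laplace law centered at $\bar g(x)$. For some smooth error densities it is arbitrarily large for all convex losses at once; see Property 2. The limits of convex losses in linear regression are studied in [19].

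For simultaneous inference, draw new independent standard normal variables $W_j^*$. Let $\hat c$ be the $(1-a)$-quantile, given the data, of $\sup_v|N^{-1/2}\sum_j\ell_j(v)\hat\sigma_jW_j^*|/\widehat{\mathrm{se}}(v)$.

**Corollary 1.** *Under the conditions of Theorem 1, suppose that $I$ is bounded and $K_n\ge n^{1/(2\gamma+s)}\log n$. Then, for $a\in(0,1)$,*

$$
P\big\{|\hat\tau(v)-\tau_0(v)|\le\hat c\ \widehat{\mathrm{se}}(v)\text{ for all }v\in[0,1]^s\big\}\to1-a.
$$

We next show that the variance in (7) is optimal. A *local perturbation* keeps the law of $(X,T,\varepsilon)$ and replaces $(b_0,\tau_0)$ by $(b_0+u_n,\tau_0+g_n)$, where

$$
\|u_n\|_\infty+\|g_n\|_\infty=O(r_n),\qquad \|u_n\|_\gamma+\|g_n\|_\gamma=O(1).
$$

An estimator $\bar\tau_n$ is *regular at $v$ with limit $\Lambda$* if $\sqrt{n/\Gamma_n(v,v)}\{\bar\tau_n-\Pi(\tau_0+g_n)(v)\}$ converges in distribution to $\Lambda$ under every local perturbation. Here and in Theorem 4, no outcomes are replaced.

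**Theorem 3.** *Suppose the conditions for (7) hold, $\beta\le\gamma$, and $K_n\asymp n^{1/(2\gamma+s)}$. Every local perturbation satisfies C1–C6 with enlarged constants, and $\hat\tau(v)$ is regular. The limit of any regular estimator has variance at least $1/\mathcal I(v)$. This holds even if the estimator may use the true $f_X$, $p$ and conditional error distribution.*

The last theorem concerns C6 when $p$ is unknown. Put $\rho_n=n^{-\gamma/(2\gamma+s)}$. Let $\mathcal G(H)$ consist of the models (1) in which $X$ is uniform, $\varepsilon$ is standard normal and independent of $(X,T)$, and

$$
\tfrac14\le p\le\tfrac34,\quad \|b_0\|_\infty\le1,\quad\|\tau_0\|_\gamma\le1,\quad\|p-\tfrac12\|_\alpha\le H,\quad\|b_0\|_\beta\le H.
$$

**Theorem 4.** *Let $d\le2\gamma+s$, and suppose that $\alpha+\beta\le d\gamma/(2\gamma+s)$. For every $v$ and every $C_*>0$, there is $H<\infty$ such that*

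$$
\liminf_{n\to\infty}\ \inf_{\bar\tau_n}\ \sup_{P\in\mathcal G(H)}P\{|\bar\tau_n-\tau_0(v)|>C_*\rho_n\}\ge\frac13,
$$

*where the infimum is over all estimators. If $\alpha+\beta<d\gamma/(2\gamma+s)$, this holds for every $H>0$.*

*Remark 4.* Under C6, Theorem 1 with $K_n\asymp n^{1/(2\gamma+s)}$ gives one $C_*$ for which the same worst-case probability is eventually below $1/10$, whatever $H$ is. Thus, for $d\le2\gamma+s$, C6 is necessary and sufficient for a first-order error bound that is free of the nuisance radius. At equality and with $s=d$, the rate is still attainable [7], but Theorem 4 shows that its constant must diverge with $H$. The proof uses the mixture method of [20] and [6]. For the strict inequality and binary outcomes, sharper lower bounds on the rate appear in [6, 7].

*Remark 5.* When $K_n\asymp n^{1/(2\gamma+s)}$, C7 allows $\rho_n^{-1}n^{-o(1)}$ replacements. This exponent cannot be increased. With normal errors, compare $\tau_0=0$ with a bump of height $C_*\rho_n$ and width of order $n^{-1/(2\gamma+s)}$. A maximal coupling of each outcome makes the two samples differ in $O(n\rho_nn^{-s/(2\gamma+s)})=O(\rho_n^{-1})$ outcomes on average.

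## 4 Discussion

The conditional independence of error and treatment justifies every convex loss in [1]. We have shown that it also allows the score to be learned from the data at no first-order cost. The resulting estimator is as precise as if the propensity score and the error distribution were known, and it is efficient for normal errors as well as heavy-tailed ones.

The results have limits. They rely on Assumption 3 and on a fixed dimension, so they do not cover variable selection among a growing number of covariates. Theorem 3 compares estimators with the same spline centering and does not address the choice of smoother. When $d>2\gamma+s$, we prove that C6 is sufficient but do not claim that it is necessary. Finally, the block and stratum sizes were chosen to simplify the asymptotic analysis and are far too conservative for practical sample sizes. We report no numerical study, and finite-sample tuning remains to be investigated.

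## Appendices

## A. Derivation and Proofs

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. We write $a\lesssim b$ if $a\le C(\log n)^Cb$ holds simultaneously for all blocks and observations, with probability tending to one uniformly over the model. Each use of Hoeffding's inequality includes a union bound over polynomially many events.

Put $\epsilon_n=M^{-2d}$ and $\gamma_1=\min(\gamma,1)$. The sequence $M$ is $n^{o(1)}$ and dominates every power of $\log n$. By C4,

$$
N\ge n^c,\qquad N^{-1/2}=r_nM^{s/2},\qquad K^{-\gamma}\le Cr_n,\qquad c\rho_n\le r_n\le n^{-c}.
$$

### A.1 Basic Properties

**Lemma 1.** *The following hold uniformly in $v$, $v'$ and $j$.*

*(a) $|\Gamma_n(v,v')|\le CK^se^{-cK|v-v'|}$ and $\Gamma_n(v,v)\ge cK^s$. Moreover, $\|\Pi g\|_\infty\le C\|g\|_\infty$, $\sum_j|\ell_j(v)|\le C$ and $\|\Pi\tau_0-\tau_0\|_\infty\le CK^{-\gamma}$.*

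*(b) For any spline $\tau$, the oscillation of $\tau-\tau_0$ on $A_j$ is at most $CM^{-\gamma_1}(\|\tau-\Pi\tau_0\|_\infty+r_n)$. Also, $\|\tau\|_\infty$ is at most $C$ times the maximum of $|\tau|$ over a fixed grid of $CK^s$ points.*

*(c) $N^{-1}\sum_j\ell_j(v)^2=\{1+O(M^{-2})\}\,\Gamma_n(v,v)/n$.*

*Proof of Lemma 1.* (a) In one dimension, $K\int BB^T$ has bounded bandwidth and eigenvalues in $[c,C]$ [21, 22]. The inverse of such a matrix has $(l,l')$ entry at most $Ce^{-c|l-l'|}$ in absolute value [23]. The B-splines are nonnegative and sum to one, and at most $q+1$ are nonzero at any point. This gives both kernel bounds in one dimension. The tensor-product kernel is the product of the univariate kernels.

Integrating the kernel bound gives the next two bounds. For the last, subtract from $\tau_0$ its Taylor polynomial at $v$, which $\Pi$ reproduces.

(b) A polynomial of fixed degree on a cell has oscillation on a block at most $C/M$ times its supremum on the cell, by equivalence of norms. Let $\pi$ be the Taylor polynomial of $\tau_0$ at a point of $A_j$. On the cell containing $A_j$, the polynomial $\tau-\pi$ is bounded by $\|\tau-\Pi\tau_0\|_\infty+CK^{-\gamma}$. On $A_j$, $|\tau_0-\pi|\le Ch^\gamma$. The first claim follows. The second is again equivalence of norms on each cell.

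(c) The function $\Gamma_n(v,\cdot)$ has squared $L_2$ norm $\Gamma_n(v,v)$, and its blockwise average has squared norm $h^{-s}\sum_j\ell_j(v)^2$. By (a) and the polynomial oscillation bound, the squared distance between them is at most $CM^{-2}K^s$. Apply Pythagoras' theorem. ∎

The next two properties justify Remark 3, so $s=d=1$. The bias term of [1] is

$$
b^a(x)=-\frac{\tau_0^{(q+1)}(x)}{K^{q+1}(q+1)!}\,\mathrm{Br}_{q+1}(Kx-\lfloor Kx\rfloor),
$$

where $\mathrm{Br}_{q+1}$ is the Bernoulli polynomial of degree $q+1$.

**Property 1.** *If $\tau_0\in C^{q+1}[0,1]$ and $x\in(0,1)$, then $\Pi\tau_0(x)=\tau_0(x)+b^a(x)+o(K^{-q-1})$.*

*Proof of Property 1.* There is a spline $\tau^*$ with $\|\tau^*-\tau_0-b^a\|_\infty=o(K^{-q-1})$ [22]. Hence $\Pi\tau_0-\tau_0=b^a-\Pi b^a+o(K^{-q-1})$.

The translates of an interior B-spline by multiples of $1/K$ sum to one. Such a B-spline is therefore orthogonal to every function of period $1/K$ and mean zero. By uniform continuity of $\tau_0^{(q+1)}$, we get $\int B_lb^a=o(K^{-q-2})$ uniformly over the interior B-splines $B_l$. For those at the boundary, the integral is $O(K^{-q-2})$. The geometric decay of the inverse Gram matrix gives $\Pi b^a(x)=o(K^{-q-1})$. ∎

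The variance derived in [1] is the sandwich $n^{-1}B(x)^T\mathbf D^{-1}\mathbf G\mathbf D^{-1}B(x)$, with $\mathbf D=\int D\,BB^T$ and $\mathbf G=\int G\,BB^T$. The constraints in Section 2.2 give $wc=\kappa(X)\{(T+1)/2-p(X)\}$ for some function $\kappa$, and hence

$$
D=f_Xp(1-p)\,\kappa\,E\{\rho''(U-\bar g)\mid X\},\qquad
G=f_Xp(1-p)\,\kappa^2\,E\{\rho'(U-\bar g)^2\mid X\}.
$$

For a nonsmooth convex loss, the first expectation means $\int f_x(u+\bar g)\,d\rho'(u)$. It equals $2f_x(\bar g)$ for the absolute loss, which accounts for the factor $1/4$ in Theorem 2 of [1].

**Property 2.** *Suppose $f_Xp(1-p)I_\rho$ is bounded, and is positive and continuous at $x$. Then the sandwich variance is at least*

$$
\{1+o(1)\}\,\frac{\Gamma_n(x,x)}{n\,f_X(x)p(x)\{1-p(x)\}I_\rho(x)}.
$$

*Moreover, $I_\rho\le I$, and the other statements about $I/I_\rho$ in Remark 3 hold.*

*Proof of Property 2.* Put $g_x(\cdot)=B(\cdot)^T\mathbf D^{-1}B(x)$. The sandwich is $n^{-1}\int g_x^2G$, and $\int g_x\Gamma_n(x,\cdot)D=\Gamma_n(x,x)$. By the Cauchy–Schwarz inequality,

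$$
\Gamma_n(x,x)^2\le\int g_x^2G\ \int\Gamma_n(x,\cdot)^2\,D^2/G.
$$

Since $D^2/G=f_Xp(1-p)I_\rho$, the first claim follows from Lemma 1(a) and continuity.

If $I(x)<\infty$, integration by parts and the Cauchy–Schwarz inequality give

$$
\Big(\int f_x\,d\psi\Big)^2=\Big(\int\psi f_x'\Big)^2\le I(x)\operatorname{Var}\{\psi(U)\mid X=x\} \tag{8}
$$

for every $\psi$ of bounded variation. This inequality does not depend on the dimension of $x$. Truncating the monotone function $\rho'$ now shows that $I_\rho\le I$.

For the absolute loss, equality requires $f_x'/f_x$ to be proportional to $\operatorname{sign}(u-\bar g)$, which is the Laplace case. For a normal law, $4\sup f_x^2=(2/\pi)I$.

Finally, let $\varphi$ be the standard normal density and take $f_x(u)=\varphi(u)(1+\frac12\sin mu)$. For every nondecreasing $\psi$,

$$
\Big(\int f_x\,d\psi\Big)^2\le\tfrac94\Big(\int\varphi\,d\psi\Big)^2\le\tfrac94\int\psi^2\varphi\le\tfrac92\int\psi^2f_x.
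$$

So $I_\rho\le9/2$ for all convex losses and all $\bar g$. But $f_x'/f_x=-u+m\cos(mu)/(2+\sin mu)$, so $I\to\infty$ as $m\to\infty$. ∎

### A.2 Asymptotic Properties

Both terms in C6 are less than $d/2$, so we may assume in this section that $\alpha,\beta\le d/2$. The recurrence relations for Hermite functions show that their norms $|\cdot|_k$ grow polynomially in the index. Hence the length of $\boldsymbol\psi$, the norms $|\cdot|_k$ of its entries, and the suprema of $|\boldsymbol\psi|$, $|\boldsymbol\psi'|$ and $|\boldsymbol\psi''|$ are all $\lesssim1$.

Write

$$
t_i=2p(X_i)-1,\qquad\eta_i=T_i-t_i,\qquad\nu_i=1-t_i^2,\qquad R_i=e_i+\eta_i,
$$

so that $e_i=2(p-p^\circ)(X_i)$. Let $U_i$ refer to the data before any replacement. Write $\boldsymbol\psi(U_i,Z_i)=\boldsymbol\mu_i+\boldsymbol\zeta_i$, where $\boldsymbol\mu_i$ is the mean given $X_i$. Let $\boldsymbol\Sigma_i=\operatorname{Var}(\boldsymbol\zeta_i\mid X_i)$ and $\mathbf a_i=E\{\boldsymbol\psi'(U_i,Z_i)\mid X_i\}$. By Assumption 3, all the $\eta_i$ and $U_i$ are independent given the covariates.

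To prove Theorem 1, we first establish three lemmas.

**Lemma 2.** *Let $\delta$ be the longest side of a stratum. Then $\delta\le n^{-c}$ and $\delta^{\alpha+\beta}\le n^{-c}r_n$. There is an event $\mathcal E$, determined by the covariates and with probability tending to one, on which:*

*(a) each stratum contains between $cM^{4d}$ and $CM^{4d}$ observations, and each block between $cN$ and $CN$;*

*(b) $|\mathbf P_{ii'}|\le C\epsilon_n^2$, and $|(\mathbf Pa)_i|$ is at most $C$ times the maximum of $|a|$ on the stratum of $i$;*

*(c) $|\tilde e_i|\lesssim\delta^\alpha$ and $|\tilde{\boldsymbol\mu}_i|\lesssim\delta^\beta$.*

*The constants in (a) and (b) depend only on $L$ and $d$.*

*Proof of Lemma 2.* The volume of a stratum lies in $[M^{4d}/n,\,2M^{4d}/n)$. A side is halved only when it is a longest side, so the volume is at least $\min(h,\delta/2)^s(\delta/2)^{d-s}$.

If $\delta\le2h$, this gives $\delta\le CM^4n^{-1/d}$, and we use the first term of C6 together with $r_n\ge c\rho_n$. If $\delta>2h$, then $s<d$ and $\delta^{d-s}\le CM^{4d}/N$, and we use the second term together with $N^{-1/2}=r_nM^{s/2}$. Both bounds on $\delta$ follow in each case.

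Part (a) follows from Chernoff's inequality. For (b), map a stratum affinely onto the unit cube. The conditional density of $X$ then lies in $[L^{-2},L^2]$, so the population Gram matrix of the monomials has eigenvalues in $[c,C]$. By Hoeffding's inequality, the same holds for all empirical Gram matrices. This bounds the entries of $\mathbf P$, and summing over a stratum gives the second claim.

For (c), the indicators in the dictionary are constant on strata, since the sides in the $z$ directions are dyadic and at most $\delta$. Subtract Taylor polynomials on each stratum, and use C5 and (b). ∎

We now condition on the covariates and work on $\mathcal E$.

**Lemma 3.** $\|\tau^{(0)}-\tau_0\|_\infty\lesssim n^{-c}$.

*Proof of Lemma 3.* We have $|\check R_i|\le2$ and $\check R_iT_i\ge0$. With probability tending to one, $|\check R_i|\ge1/L$ for all $i$. This follows from C1 and, if $p$ is unknown, from Hoeffding's inequality in each stratum. By C2, with probability tending to one, each block also contains at least $cN$ observations with $|U_i|\le L$.

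Let $s_j^0=N^{-1}\sum_{i\in A_j}\check R_i\tanh U_i$. If $p$ is known, Hoeffding's inequality gives $|s_j^0|\lesssim N^{-1/2}$. Otherwise let $m_i=\mu_{\tanh}(X_i)$, and let a check denote centering within strata. Then

$$
Ns_j^0=\sum_{i\in A_j}\check t_i\check m_i+\sum_{i\in A_j}\eta_i\check m_i+\sum_{i\in A_j}\check R_i(\tanh U_i-m_i).
$$

The first sum is $O(N\delta^{\min(\alpha,1)+\min(\beta,1)})$. The other two are $\lesssim\sqrt N$ in absolute value, where for the last we also condition on the treatments. Thus $|s_j^0|\lesssim n^{-c}$ in both cases.

Take $\theta=\sup_{A_j}\tau_0+t$ with $0<t\le1$. For an unaltered outcome, $Y_i-T_i\theta/2=U_i-T_i\Delta_i/2$ with $\Delta_i\ge t$. Each term $\check R_i\tanh(U_i-T_i\Delta_i/2)$ is nonincreasing in $\Delta_i$. When $|U_i|\le L$, it is at least $ct$ below its value at $\Delta_i=0$. The replacements in C7 change the normalized sum by at most $n^{-c}$. Therefore

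$$
\frac1N\sum_{i\in A_j}\check R_i\tanh(Y_i-T_i\theta/2)\le s_j^0+n^{-c}-ct.
$$

This is negative for $t=n^{-c'}$ with $c'>0$ small. The symmetric bound holds at $\inf_{A_j}\tau_0-t$. Since $\tau_0$ oscillates by at most $Ch^{\gamma_1}$ on a block, $\sup_{A_j}|\theta_j-\tau_0|\lesssim n^{-c}$. Apply Lemma 1(a). ∎

Define

$$
\boldsymbol\xi_i=\eta_i\tilde{\boldsymbol\mu}_i+(\tilde e_i+\eta_i)\boldsymbol\zeta_i,\qquad
\mathbf D_j=\frac1{2N}\sum_{i\in A_j}(\nu_i+\tilde e_it_i)\mathbf a_i,
$$

$$
\mathbf G_j=\frac1N\sum_{i\in A_j}\big\{\nu_i\tilde{\boldsymbol\mu}_i\tilde{\boldsymbol\mu}_i^T+(\nu_i+\tilde e_i^2)\boldsymbol\Sigma_i\big\}.
$$

Given the covariates, the $\boldsymbol\xi_i$ are independent and centered, and $\mathbf G_j=N^{-1}\sum_{i\in A_j}\operatorname{Var}(\boldsymbol\xi_i)$. Let $\boldsymbol\lambda_j$ be (5) with the hats removed. Put

$$
\sigma_j^2=\boldsymbol\lambda_j^T\mathbf G_j\boldsymbol\lambda_j,\qquad
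\bar\xi_j=\frac1N\sum_{i\in A_j}\boldsymbol\lambda_j^T\boldsymbol\xi_i,\qquad
\mathcal J_j=\mathbf D_j^T(\mathbf G_j+J^{-d}\mathrm{Id})^{-1}\mathbf D_j.
$$

Outside $\mathcal E$, set $\sigma_j=0$. Elementary algebra gives

$$
\sigma_j^2\le1/\mathcal J_j,\qquad
\mathcal J_j=\max_{\mathbf u}\big\{2\mathbf u^T\mathbf D_j-\mathbf u^T\mathbf G_j\mathbf u-J^{-d}|\mathbf u|^2\big\}. \tag{9}
$$

**Lemma 4.** *On $\mathcal E$, $\mathcal J_j\ge C_0^{-2}$, where $C_0$ depends only on $L$ and $d$. Moreover,*

$$
|\boldsymbol\lambda_j|+|\hat{\boldsymbol\lambda}_j|\lesssim1,\qquad
|\hat\sigma_j^2-\sigma_j^2|\lesssim\epsilon_n,\qquad
|\hat{\boldsymbol\lambda}_j^T\mathbf S_j(\tau_0)-\bar\xi_j|\lesssim\epsilon_nN^{-1/2}\le r_n/M.
$$

*Proof of Lemma 4.* *Step 1: the information is bounded below.* Choose the vector $\mathbf u$ of zeros and ones for which $\mathbf u^T\boldsymbol\psi=\tanh$. Then $J^{-d}|\mathbf u|^2\le1$, and $\mathbf u^T\mathbf G_j\mathbf u\le C$ by Lemma 2(a,b). Put $a_i=\mathbf u^T\mathbf a_i=\mu_{\tanh'}(X_i)$. By C1 and C2, $\nu_ia_i\ge c$.

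We claim that $N^{-1}\sum_{i\in A_j}\tilde e_it_ia_i\ge-o(1)$. If $p$ is known or $\alpha>0$, this holds because $\max_i|\tilde e_i|\to0$. Otherwise $\beta>0$ and $e_i=t_i$. On each stratum we then have $a_i=\bar a+O(\delta^{\min(\beta,1)})$ for a constant $\bar a>0$, and $\sum\tilde e_it_i=\sum\tilde e_i^2\ge0$. This proves the claim. Hence $\mathbf u^T\mathbf D_j\ge c$, and a suitable multiple of $\mathbf u$ in (9) gives the lower bound on $\mathcal J_j$.

*Step 2: the weights.* Since $\sum_{i'}\mathbf P_{ii'}^2=\mathbf P_{ii}\le C\epsilon_n^2$, Hoeffding's inequality gives

$$
|(\mathbf P\eta)_i|+|(\mathbf P\boldsymbol\zeta)_i|\lesssim\epsilon_n. \tag{10}
$$

Restoring the altered outcomes changes $\hat{\mathbf D}_j$ and $\hat{\mathbf G}_j$ by $\lesssim M^{4d}N^{-1/2}$, because each outcome affects only its own stratum. Replacing $\tau^{(0)}$ by $\tau_0$ changes them by $\lesssim n^{-c}$, by Lemma 3. By (10), replacing $\tilde R_i$ by $\tilde e_i+\eta_i$, and $\tilde{\boldsymbol\psi}_i$ by $\tilde{\boldsymbol\mu}_i+\boldsymbol\zeta_i$, changes them by $\lesssim\epsilon_n$.

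What remains are averages of independent terms of size $\lesssim1$. Their means are $\mathbf D_j$ and $\mathbf G_j+N^{-1}\sum_{i\in A_j}\tilde e_i^2\tilde{\boldsymbol\mu}_i\tilde{\boldsymbol\mu}_i^T$. The last sum has norm $\lesssim\delta^{2(\alpha+\beta)}$. Hoeffding's inequality therefore gives

$$
|\hat{\mathbf D}_j-\mathbf D_j|+\|\hat{\mathbf G}_j-\mathbf G_j\|\lesssim\epsilon_n.
$$

The inverse matrices in (5) have norm at most $J^d$. Also $|\mathbf D_j|+\|\mathbf G_j\|\lesssim1$ and $\mathcal J_j\ge c$. Consequently $|\boldsymbol\lambda_j|\lesssim1$, $|\hat{\boldsymbol\lambda}_j-\boldsymbol\lambda_j|\lesssim\epsilon_n$ and $|\hat\sigma_j^2-\sigma_j^2|\lesssim\epsilon_n$.

*Step 3: the score.* The matrix $\mathbf P$ is symmetric and idempotent, and it acts separately on each block. Hence

$$
\sum_{i\in A_j}\tilde R_i\boldsymbol\psi(U_i,Z_i)=\sum_{i\in A_j}\boldsymbol\xi_i+\sum_{i\in A_j}\tilde e_i\tilde{\boldsymbol\mu}_i-\sum_{i\in A_j}(\mathbf P\eta)_i\boldsymbol\zeta_i.
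$$

The first sum has norm $\lesssim\sqrt N$. The second has norm $\lesssim N\delta^{\alpha+\beta}\le n^{-c}\sqrt N$. For the third, condition also on the treatments. The $\boldsymbol\zeta_i$ remain independent and centered, so (10) and Hoeffding's inequality bound its norm by $\lesssim\epsilon_n\sqrt N$. The replacements contribute $\lesssim r_n^{-1}M^{-3d}\le\epsilon_n\sqrt N$. Combining these bounds with Step 2 finishes the proof. ∎

*Proof of Theorem 1.* Let $\tau$ be a spline with $x:=\|\tau-\Pi\tau_0\|_\infty\le1/M$, and put $\Delta=\tau-\tau_0$. Then $\|\Delta\|_\infty\le x+Cr_n$. Whatever the recorded outcomes are,

$$
\mathbf S_j(\tau)-\mathbf S_j(\tau_0)=-\frac1{2N}\sum_{i\in A_j}\tilde R_iT_i\Delta(V_i)\int_0^1\boldsymbol\psi_i'(\tau_0+a\Delta)\,da.
$$

Fix $v\in A_j$. Replace $\Delta(V_i)$ by $\Delta(v)$, using Lemma 1(b). Then replace the integral by $\boldsymbol\psi_i'(\tau^{(0)})$; by Lemma 3, the resulting error is $\lesssim\|\Delta\|_\infty(\|\Delta\|_\infty+n^{-c})$. We obtain

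$$
|\mathbf S_j(\tau)-\mathbf S_j(\tau_0)+\hat{\mathbf D}_j\Delta(v)|\lesssim M^{-\gamma_1}(x+r_n).
$$

On the events of Lemmas 2–4, this is a deterministic bound, valid for all such $\tau$ and $v$ at once. Since $\hat{\boldsymbol\lambda}_j^T\hat{\mathbf D}_j=1$, Lemma 4 gives

$$
|\tau(v)+\hat{\boldsymbol\lambda}_j^T\mathbf S_j(\tau)-\tau_0(v)-\bar\xi_j|\lesssim M^{-\gamma_1}(x+r_n),\qquad v\in A_j.
$$

Write $x_t=\|\tau^{(t)}-\Pi\tau_0\|_\infty$. Applying $\Pi$ shows that, whenever $x_t\le1/M$,

$$
\Big\|\tau^{(t+1)}-\Pi\tau_0-\sum_j\bar\xi_j\ell_j\Big\|_\infty\lesssim M^{-\gamma_1}(x_t+r_n). \tag{11}
$$

By Lemma 1(c) and Hoeffding's inequality on the grid of Lemma 1(b), $\|\sum_j\bar\xi_j\ell_j\|_\infty\lesssim r_n$. Thus $x_t\le1/M$ implies

$$
x_{t+1}\le x_t/3+C(\log n)^Cr_n\le1/M.
$$

Lemma 3 starts the induction. Since $3^{-J}\le1/n$, we get $x_J\lesssim r_n$. One more use of (11) gives

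$$
\Big\|\hat\tau-\Pi\tau_0-\sum_j\bar\xi_j\ell_j\Big\|_\infty\lesssim r_nM^{-\gamma_1}.
$$

It remains to replace the $\bar\xi_j$ by normal variables. Sakhanenko's theorem [24] states that, for $a>2$, independent centered variables $y_i$ can be coupled with independent centered normal variables $y_i'$ of the same variances so that

$$
E\Big|\sum_i(y_i-y_i')\Big|^a\le C_a\sum_iE|y_i|^a.
$$

The quantile coupling of the two sums does at least as well. Use it independently in each block, given the covariates. This produces independent standard normal $W_j$ with

$$
E|\bar\xi_j-N^{-1/2}\sigma_jW_j|^a\lesssim N^{1-a}.
$$

The difference exceeds $N^{-3/4}$ with probability $\lesssim N^{1-a/4}$. For large $a$, a union bound covers all blocks. The total error is then at most $CN^{-3/4}\le r_nn^{-c}$.

Outside $\mathcal E$, draw the $W_j$ independently of everything else. Their conditional law never depends on the covariates, so they are independent of them. The remaining claims are in Lemmas 1 and 4 and in (9). ∎

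*Proof of Theorem 2.* Put $\pi_j=\ell_j(v)^2/\sum_{j'}\ell_{j'}(v)^2$ and $\Psi_n=\sum_j\pi_j\sigma_j^2$. Theorem 1 and Lemma 1(c) give the stated representation, and also $n\,\widehat{\mathrm{se}}(v)^2/\Gamma_n(v,v)=\Psi_n+o_P(1)$.

Draw a block index $j^*$ from the distribution $(\pi_j)$, independently of the data. The $\sigma_j$ are bounded, and $\Psi_n$ is the mean of $\sigma_{j^*}^2$ given the data. It therefore suffices to prove that $\sigma_{j^*}^2\le1/\mathcal I(v)+o_P(1)$, and the reverse inequality when $I$ has the Lebesgue property.

*Step 1: block averages.* By Lemma 1, $\pi_j\le CM^{-s}e^{-cK\operatorname{dist}(v,A_j)}$. Hence $A_{j^*}$ lies within distance $R/K$ of $v$ with probability at least $1-Ce^{-cR}$. If $g$ satisfies (6), Markov's inequality on this event gives

$$
h^{-s}\int_{A_{j^*}}\int|g(v',z)-g(v,z)|\,dz\,dv'\xrightarrow{P}0. \tag{12}
$$

Property (6) is preserved by Lipschitz transformations and by multiplication with a bounded function that has it. For the latter, truncate $g(v,\cdot)$ if $g$ is unbounded. For bounded $g$ satisfying (6), Chebyshev's inequality and (12) give

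$$
\frac1N\sum_{i\in A_{j^*}}g(X_i)\xrightarrow{P}\int g(v,z)f_X(v,z)\,dz. \tag{13}
$$

Let $g_i=g(X_i)$. Any fixed dyadic step function $g^\circ(z)$ is eventually constant on strata. By the least squares property, $\sum_{i\in A_j}\tilde g_i^2\le\sum_{i\in A_j}\{g(X_i)-g^\circ(Z_i)\}^2$. Apply (13), and let $g^\circ$ approach $g(v,\cdot)$ in $L_2$. This gives

$$
\frac1N\sum_{i\in A_{j^*}}\tilde g_i^2\xrightarrow{P}0. \tag{14}
$$

In particular, (14) holds for $\tilde e_i$.

*Step 2: the upper bound.* Fix a finite linear combination $\psi(u,z)$ of Hermite functions whose coefficients are dyadic step functions of $z$. For large $n$, $\psi/2=\mathbf u^T\boldsymbol\psi$ with $|\mathbf u|^2=O(J^{d-s})$, so $J^{-d}|\mathbf u|^2\to0$. Insert this $\mathbf u$ in (9), apply (13) and (14), and bound the conditional variance of $\psi$ by its second moment. The result is

$$
\mathcal J_{j^*}\ge\int\{p(1-p)f_X\}(v,z)\int\{2\psi'(u,z)-\psi(u,z)^2\}\,dF_{(v,z)}(u)\,dz-o_P(1). \tag{15}
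$$

The supremum of the integral over these $\psi$ is at least $\mathcal I(v)$. To see this, enumerate the finite rational combinations of Hermite functions as $\phi_1=0,\phi_2,\dots$, and set $Q_l(z)=\int(2\phi_l'-\phi_l^2)\,dF_{(v,z)}$. These combinations and $C_c^1$ have the same closure in the norm $\|\phi\|_\infty+\|\phi'\|_\infty$. By (2), $\max_{l\le m}Q_l(z)$ increases to $I(v,z)$. For fixed $m$, the $Q_l$ are bounded, and the maximizing index can be approximated in measure by a dyadic step function. Monotone convergence proves the claim.

Together with (9), inequality (15) now gives $\sigma_{j^*}^2\le1/\mathcal I(v)+o_P(1)$. This includes the case $\mathcal I(v)=\infty$.

*Step 3: the lower bound.* Write $I_i=I(X_i)$. If $I_i$ is finite, (8) gives $(\boldsymbol\lambda_j^T\mathbf a_i)^2\le I_i\,\boldsymbol\lambda_j^T\boldsymbol\Sigma_i\boldsymbol\lambda_j$. We also have $\boldsymbol\lambda_j^T\mathbf D_j=1$ and $\sigma_j^2\ge N^{-1}\sum_{i\in A_j}\nu_i\boldsymbol\lambda_j^T\boldsymbol\Sigma_i\boldsymbol\lambda_j$. The Cauchy–Schwarz inequality therefore yields

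$$
\sigma_j^{-2}\le\frac1{4N}\sum_{i\in A_j}\frac{(\nu_i+|\tilde e_i|)^2}{\nu_i}\,I_i\le\frac1N\sum_{i\in A_j}\Big(\frac{\nu_i}4+C|\tilde e_i|\Big)I_i. \tag{16}
$$

This is trivially true if some $I_i$ is infinite.

Take $j=j^*$, and split $I_i=\min(I_i,a)+(I_i-a)_+$. By (13) and (14), the first part contributes at most $\mathcal I(v)+o_P(1)$. The second contributes at most $CN^{-1}\sum_{i\in A_{j^*}}(I_i-a)_+$. By (12), the mean of this bound given $j^*$ is at most $C\int\{I(v,z)-a\}_+dz+o_P(1)$. Apply Markov's inequality and let $a\to\infty$. We obtain $\sigma_{j^*}^{-2}\le\mathcal I(v)+o_P(1)$. Finally, $\mathcal I(v)>0$ by C1, C2 and (8) with $\psi=\tanh$. ∎

*Proof of Corollary 1.* By (16), $c\le\sigma_j\le C_0$ on $\mathcal E$. Hence $\mathrm{se}(v)^2:=N^{-1}\sum_j\ell_j(v)^2\sigma_j^2$ is of order $r_n^2$, uniformly in $v$. Define

$$
\mathcal Z(W)=\sup_v\Big|N^{-1/2}\sum_j\ell_j(v)\sigma_jW_j\Big|\Big/\mathrm{se}(v).
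$$

By Lemma 1(b), its mean given the covariates is at most $C\sqrt{\log n}$.

The choice of $K_n$ gives $K^{-\gamma}/r_n\le(\log n)^{-\gamma-s/2}$. By Theorem 1, $\sup_v|\hat\tau(v)-\tau_0(v)|/\widehat{\mathrm{se}}(v)$ differs from $\mathcal Z(W)$ by $o_P\{(\log n)^{-1/2}\}$. By Lemma 4,

$$
N^{-1/2}\sum_j|\ell_j(v)|\,|\hat\sigma_j-\sigma_j|\,|W_j^*|\lesssim\epsilon_nN^{-1/2}\le r_n/M.
$$

So the simulated statistic also differs from $\mathcal Z(W^*)$ by $o_P\{(\log n)^{-1/2}\}$. With probability tending to one, $\hat c$ therefore lies between the $(1-a\pm o(1))$-quantiles of $\mathcal Z$ given the covariates, up to an error $o\{(\log n)^{-1/2}\}$.

For the supremum $\mathcal Z$ of the absolute value of a separable centered Gaussian process with unit variances, [25, Corollary 2.1] states that $\sup_yP(|\mathcal Z-y|\le t)\le4t(E\mathcal Z+1)$. Applying this given the covariates completes the proof. ∎

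### A.3 Lower Bounds

Write $d_H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. This squared Hellinger distance is subadditive over products, does not increase under measurable maps, and is lower semicontinuous under weak convergence. Since $\|(\sqrt{f_x})'\|_{L_2}^2=I(x)/4$, a shift of size $a$ satisfies

$$
d_H^2\{F_x,F_x(\cdot-a)\}\le a^2I(x)/8. \tag{17}
$$

*Proof of Theorem 3.* *Step 1: the perturbations stay in the model.* Only the second part of C5 needs checking. Let $\chi$ be smooth, equal to one on $[-1,1]$ and supported in $(-\pi,\pi)$. For a test function $\psi$ and $|u|\le1$, a Fourier expansion gives

$$
\psi(y+u)=\sum_{l\in\mathbb Z}\psi^{[l]}(y)e^{\mathrm ilu},\qquad
\psi^{[l]}(y)=\frac1{2\pi}\int\psi(y+u')\chi(u')e^{-\mathrm ilu'}du'.
$$

Integration by parts gives $|\psi^{[l]}|_k\le C_m(1+|l|)^{-m}|\psi|_{k+m}$ for every $m$. Since $\beta\le\gamma$, we also have $\|e^{\mathrm ilu_n}\|_\beta\le C(1+|l|)^{\lceil\beta\rceil}$. The perturbed conditional mean is $\sum_l\mu_{\psi^{[l]}}e^{\mathrm ilu_n}$. Taking $m=\lceil\beta\rceil+2$ proves C5 with $k+m$ in place of $k$.

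*Step 2: regularity.* A local perturbation leaves the law of the covariates unchanged. It changes $\boldsymbol\mu_i$, $\boldsymbol\Sigma_i$ and $\mathbf a_i$ by $\lesssim r_n$. As in Step 2 of Lemma 4, it therefore changes each $\sigma_j^2$ by $\lesssim r_n$. So $\Psi_n$ has the same limit, and the uniformity in Theorem 1 shows that $\hat\tau(v)$ is regular.

*Step 3: the bound.* Fix $t\ne0$ and $\vartheta\in(0,1)$. On each cell within distance $R/K$ of $v$, place a rescaled copy of one smooth cutoff that takes values in $[0,1]$ and vanishes near the cell boundary. Call their sum $\chi_n$. By Lemma 1(a), we can choose $R$ and the cutoff, independently of $n$, so that

$$
\Gamma_n^\circ:=\int\Gamma_n(v,\cdot)^2\chi_n\ge(1-\vartheta)\Gamma_n(v,v).
$$

For a smooth function $\phi(z)$, set

$$
g_n=t\sqrt{\frac{\Gamma_n(v,v)}n}\ \frac{\Gamma_n(v,\cdot)\chi_n}{\Gamma_n^\circ},\qquad u_n(v',z)=-\tfrac12g_n(v')\phi(z).
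$$

Derivatives of $g_n$ of order $m$ are $O(r_nK^m)$, and $r_nK^\gamma=O(1)$. So this is a local perturbation. It satisfies $\Pi g_n(v)=t\sqrt{\Gamma_n(v,v)/n}$ and $n\int g_n^2\le t^2/(1-\vartheta)$.

The perturbation shifts $Y$ by $g_n(V)\{T-\phi(Z)\}/2$. The function $ng_n^2$ is $O(K^s)$ and is supported within $O(1/K)$ of $v$. Let $P_n$ be the perturbed law of one observation. By (17) and (6),

$$
\limsup_n n\,d_H^2(P_n,P)\le\frac{t^2}{8(1-\vartheta)}\Big[\mathcal I(v)+\frac14\int\{2p(v,z)-1-\phi(z)\}^2(If_X)(v,z)\,dz\Big].
$$

The last integral can be made arbitrarily small by the choice of $\phi$.

For a regular estimator, $\sqrt{n/\Gamma_n(v,v)}\{\bar\tau_n-\Pi\tau_0(v)\}$ converges to $\Lambda$ under $P$, and to its translate $\Lambda_t$ under $P_n$. Letting $\vartheta\to0$, we obtain $d_H^2(\Lambda_t,\Lambda)\le t^2\mathcal I(v)/8$.

Suppose $\Lambda$ has mean $m$ and finite variance $\Psi$. The Cauchy–Schwarz inequality gives

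$$
t^2=\Big\{\int(y-m-t/2)\,d(\Lambda_t-\Lambda)\Big\}^2\le2\,d_H^2(\Lambda_t,\Lambda)\,(4\Psi+t^2)\le t^2\,\mathcal I(v)\,(\Psi+t^2/4).
$$

Divide by $t^2$ and let $t\to0$. ∎

*Proof of Theorem 4.* *Step 1: two priors.* Let $\chi$ be smooth and supported in the unit ball, with $0\le\chi\le1$ and $\chi(0)=1$. Put

$$
\theta(v')=C_*\rho_n\,\chi\{(v'-v)/h_0\},\qquad h_0=C_1n^{-1/(2\gamma+s)},
$$

where $C_1\ge1$ is large enough that $\|2\theta\|_\gamma\le1$. Note that $n\rho_n^2h_0^s=C_1^s$.

Fix $\vartheta\in(0,1/2)$, to be chosen at the end. Partition $[0,1]^d$ into cubes of side $\delta_0=1/\lceil(n/\vartheta)^{1/d}\rceil$. Then $n\delta_0^d\le\vartheta$. Also $\delta_0\le h_0$, because $d\le2\gamma+s$.

Let $\phi$ equal, on each cube, a rescaled copy of one smooth function with values in $[0,1]$ that vanishes near the boundary. Choose it so that $(1-\phi^2)^2$ has average at most $\vartheta$ on each cube. Let $\omega(x)$ be constant on cubes, with independent uniform signs as its values. For $\varsigma\in\{\pm1\}$, define a prior by

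$$
p=\tfrac12(1+\varsigma a\omega\phi),\qquad b_0=b\,\omega\phi,\qquad\tau_0=-2\varsigma\theta,
\qquad\text{where } a=a_0\delta_0^\alpha,\quad b=\theta/a.
$$

With $C'$ depending on $\vartheta$ and $C_*$,

$$
\|p-\tfrac12\|_\alpha\le C'a_0,\qquad
\|b_0\|_\beta\le\frac{C'\rho_n}{a_0\delta_0^{\alpha+\beta}},\qquad
\|b\|_\infty=\frac{C_*\rho_n}{a_0\delta_0^{\alpha+\beta}}\,\delta_0^\beta.
$$

The ratio $\rho_n/\delta_0^{\alpha+\beta}$ is bounded, and it tends to zero under the strict inequality.

If the inequality is strict or $\beta>0$, choose $a_0$ small; then $\|b\|_\infty\to0$. In the remaining case $\beta=0<\alpha$, choose $a_0$ so large that $\|b\|_\infty\le\vartheta$; then still $a\to0$. In all cases, for large $n$, we have $a\le1/2$ and $0\le b,\theta\le\vartheta$. Both priors are supported on $\mathcal G(H)$ for some finite $H$. Under the strict inequality, $H$ can be any prescribed positive number.

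*Step 2: the likelihood in one cube.* From here on, $C$ does not depend on $\vartheta$ or $C_*$. Given the covariates, different cubes are independent under both mixtures. Consider a cube with $m$ observations, and let subscripts denote evaluation at these observations.

Take as reference law independent uniform signs $T_i$ and standard normal $Y_i$. For $(x_1,x_2,x_3)\in[-1,1]^3$, put

$$
\Phi(x_1,x_2,x_3)=E_\omega\prod_{i=1}^m(1+x_1a\omega\phi_iT_i)\,e^{Y_i\mu_i-\mu_i^2/2},\qquad
\mu_i=x_2b_i\omega\phi_i-x_3\theta_iT_i.
$$

The two mixture densities are $\Phi_+=\Phi(1,1,1)$ and $\Phi_-=\Phi(-1,1,-1)$. Changing the sign of $\omega$ shows that $\Phi(-x_1,-x_2,x_3)=\Phi(x_1,x_2,x_3)$. In particular, $\Phi_+=\Phi_-$ if $\theta$ vanishes on the cube.

Let $\mathcal M=\prod_{i=1}^mCe^{C|Y_i|}$. Since $ab_i=\theta_i\le C_*\rho_n$, differentiation gives

$$
\Phi\ge1/\mathcal M,\qquad|\partial_3\Phi|+|\partial_1\partial_2\Phi|\le C_*\rho_n\mathcal M.
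$$

By the symmetry above,

$$
\Phi(1,1,0)-\Phi(-1,1,0)=\frac12\int_{-1}^1\int_{-1}^1\partial_1\partial_2\Phi(x_1,x_2,0)\,dx_1\,dx_2.
$$

Therefore $|\Phi_+-\Phi_-|\le4C_*\rho_n\mathcal M$. The squared Hellinger distance in this cube is at most

$$
E\{(\Phi_+-\Phi_-)^2/\Phi_+\}\le C^mC_*^2\rho_n^2, \tag{18}
$$

where the expectation is under the reference law.

For $m=1$ we need a sharper bound. Drop the subscripts, and let $\mathsf e(\mu)=e^{Y\mu-\mu^2/2}$. Then

$$
\Phi_+-\Phi_-=E_\omega\{\mathsf e(b\omega\phi-\theta T)-\mathsf e(b\omega\phi+\theta T)\}+a\phi T\sum_{\varsigma=\pm1}E_\omega\{\omega\,\mathsf e(b\omega\phi-\varsigma\theta T)\}.
$$

For $|\mu|\le2\vartheta$, we have $\mathsf e'(\mu)=Y+O(\vartheta\mathcal M)$. By the mean value theorem, the first term is $-2\theta T\{Y+O(\vartheta\mathcal M)\}$ and the second is $2ab\phi^2T\{Y+O(\vartheta\mathcal M)\}$. Since $ab=\theta$, the squared Hellinger distance in a cube with one observation is at most

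$$
C\theta^2\{(1-\phi^2)^2+\vartheta^2\}. \tag{19}
$$

*Step 3: summation.* The cubes on which $\theta$ does not vanish have total volume at most $Ch_0^s$. By (19), those with one observation contribute at most $CC_*^2n\rho_n^2h_0^s\vartheta$ in expectation.

The number $m$ of observations in a cube satisfies

$$
E\{C^m1(m\ge2)\}\le\sum_{l\ge2}\frac{(Cn\delta_0^d)^l}{l!}\le C(n\delta_0^d)^2.
$$

There are at most $Ch_0^s\delta_0^{-d}$ relevant cubes. By (18), those with two or more observations also contribute at most $CC_*^2n\rho_n^2h_0^s\vartheta$.

The squared Hellinger distance between the two mixtures of the full sample is thus at most $CC_*^2C_1^s\vartheta$. Choose $\vartheta$ so that their total variation distance, which is at most $\sqrt2\,d_H$, does not exceed $1/3$.

Under the two priors, $\tau_0(v)=\mp2C_*\rho_n$. An estimator within $C_*\rho_n$ of the truth identifies $\varsigma$ by its sign. The two error probabilities of any test sum to at least $2/3$, so one of them is at least $1/3$. ∎
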